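\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Err}{\mathcal E}
\newcommand{\Net}{\mathcal N}
\newcommand{\sq}{\operatorname{sq}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\psie}{\psi_{\mathrm e}}

\begin{document}

\title{Neural Approximation by Nested Square Roots:\\
Direct Sums and Sharp Doubly Exponential Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
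\maketitle

\begin{abstract}
Huang and Zhang recently showed that networks with bounded weights and the activation $\sqrt{1+(t_+)^2}-1$ approximate polynomials at a doubly exponential rate. We determine how far this rate can be improved for squares and products, allowing arbitrary depth, width, and skip connections.

First, we prove a direct-sum theorem. With $n\ge d$ nonlinear neurons, size $S\ge10n$, and coefficients bounded by $B\ge2$, the best uniform error for $(x_1^2,\dots,x_d^2)$ is $B^{-\Theta(S2^{n/d})}$, with constants depending only on $d$. For one square and size proportional to $n$, this improves the known exponent by a factor of $n$ and shows that no larger order is possible. Second, we prove that a product costs as much as two squares, although it has only one output. With bounded weights and size proportional to the neuron count, accuracy $\varepsilon$ takes $(1+o(1))\log_2\log(1/\varepsilon)$ nonlinear neurons for $x^2$ and $(2+o(1))\log_2\log(1/\varepsilon)$ for $uv$. The lower bounds rest on a version of Strassen's degree bound for uniform approximation and on the behavior of the complex branches of a network near infinity.
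\end{abstract}

\section{Introduction}
\label{sec:intro}

Many constructions in neural approximation begin with a small network for the square. Two copies of it give a product, products give polynomials, and polynomials give smooth or analytic targets. For ReLU networks, the error of the square module decreases exponentially with its size, and counting linear pieces shows that it cannot decrease faster; see \cite{Yarotsky}. A curved activation escapes this count. Two questions then arise: how much accuracy can one neuron add, and can the same neuron add it to several operations at once?

We study these questions for the activation of Huang and Zhang~\cite{HZ},
\[
 \psi(t)=\sqrt{1+(t_+)^2}-1,\qquad t_+=\max\{t,0\},
\]
and for its even version $\psie(t)=\psi(t)+\psi(-t)=\sqrt{1+t^2}-1$. Up to scaling, their construction iterates the relations
\begin{equation}
 t^2=2\psie(t)+\psie(t)^2,\qquad 0\le\psie(t)\le t^2/2.
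 \label{eq:generator}
\end{equation}
Each iteration trades the square of a small number for the square of a much smaller one. A chain of $n$ even neurons therefore approximates $x^2$ with error $\exp(-c2^n)$, using size $O(n)$ and bounded weights. Splitting the neurons between two chains gives error $\exp(-c2^{n/2})$ for
\begin{equation}
 uv=\Bigl(\frac{u+v}2\Bigr)^2-\Bigl(\frac{u-v}2\Bigr)^2.
 \label{eq:polarization}
\end{equation}
Every fixed polynomial then has a doubly exponential rate \cite[Theorem~3.3, Lemma~4.1, and Theorem~4.2]{HZ}. That paper proves no lower bound for these networks and makes no claim of optimality over architectures.

Our first result concerns the map $\sq_d(x)=(x_1^2,\dots,x_d^2)$. Write $\Err(f;n,S,B)$ for the best uniform error on $[-1,1]^d$ with at most $n$ nonlinear neurons, size at most $S$, and coefficients bounded by $B$. Theorem~\ref{thm:direct-sum} gives
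\begin{equation}
 B^{-36dS2^{n/d}}\le\Err(\sq_d;n,S,B)\le B^{-S2^{n/d}/(80d)}
 \qquad(n\ge d,\ S\ge10n,\ B\ge2).
 \label{eq:main-squares}
\end{equation}
For one square, fixed $B$, and size proportional to $n$, the optimal error is thus $\exp(-\Theta(n2^n))$. It is attained at the depth used in \cite{HZ}, with width one. For several squares, no sharing of neurons improves on the order achieved by $d$ separate chains. We also deduce that no non-affine polynomial can be approximated faster than doubly exponentially in depth when the width and weights are bounded.

We next consider the product. It has a single output, and a network for it need not compute either square in \eqref{eq:polarization}. Nevertheless, Theorem~\ref{thm:product} shows that, for absolute constants $c,C>0$,
\begin{equation}
 cS2^{n/2}\log B\le\log\frac1{\Err(uv;n,S,B)}\le Cn^{3/2}S2^{n/2}\log B
 \qquad(n\ge2,\ S\ge10n,\ B\ge2).
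 \label{eq:main-product}
\end{equation}
Doubling the number of correct digits asymptotically takes one neuron for a square and two for a product. Hence the reduction \eqref{eq:polarization} is optimal, including its factor of two.

Lower bounds of order $\log\log(1/\varepsilon)$ are known for networks with rational activations. Boull\'e, Nakatsukasa, and Townsend~\cite{BNT} prove one for the target ReLU, and Tang and Townsend~\cite{TT} for GELU and related functions. These results concern one variable and do not identify a leading constant. For nested radicals, the classical tool is the product over all conjugates; see \cite{BFMS}. It shows that each root at most doubles the order of approximation (Remark~\ref{rem:contact}), in analogy with the bounds of Paterson~\cite{Paterson} and Kung~\cite{Kung} for rational iterations. It gives the base $2$ in every dimension, whereas \eqref{eq:main-squares} and \eqref{eq:main-product} require $2^{1/d}$ and $2^{1/2}$.

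To obtain these bases we adapt Strassen's degree bound~\cite{Strassen}, which applies B\'ezout's theorem to exact computations. We convert a small error into a large degree by an auxiliary polynomial and a Schwarz lemma, a scheme familiar from transcendence theory; see \cite{Bombieri}. Differentiating a single output to gain equations is an idea of Baur and Strassen~\cite{BS}. In our setting the derivative has complex poles, and controlling them is the main step for the product.

Some restriction on weights and size is necessary. Finite differences approximate products arbitrarily well with a fixed number of neurons if the weights may grow; see \cite{Pinkus}, and \cite{Kratsios} for the emulation of general circuits. The factor $S\log B$ in our bounds measures what such rescaling can contribute.

Section~\ref{sec:model} fixes the network model and proves the upper bounds. Section~\ref{sec:degree} establishes the degree bound and the direct-sum theorem. Section~\ref{sec:product} treats multiplication.

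\section{Square-root networks and rescaled generators}
\label{sec:model}

A network of size $S$ can amplify a perturbation by at most $B^{O(S)}$. We first record this fact in a form that also applies to complex arguments. We then use amplification of the same order to improve the square module.

\subsection{The network class and its basic properties}

For real or complex vectors, $|x|$ is the maximum norm, $|x|_1$ is the $\ell^1$ norm, and $a\cdot x=\sum_i a_ix_i$.

\begin{definition}[Square-root networks]
\label{def:network}
A \emph{network} with input $x\in\R^d$ is a finite sequence of hidden neurons followed by one or more outputs. Each hidden neuron applies $\psi$, $\psie$, or the identity to its \emph{preactivation}, a real affine function of the input and the earlier neurons. Each output is a real affine function of the input and the hidden neurons. The \emph{size} is the total number of nonzero coefficients in these affine functions. A network is \emph{even} if all its nonlinear neurons use $\psie$.

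For a scalar or vector target $f$, set
\[
 \Err(f;n,S,B)=\inf_{\Net}\ \sup_{x\in[-1,1]^d}|f(x)-\Net(x)|,
\]
where $\Net$ has at most $n$ nonlinear neurons, size at most $S$, and all weights and biases in $[-B,B]$.
\end{definition}

This class contains the compositional networks of \cite[Definition~3.2]{HZ}, with the same notion of size. Our constructions use only $\psi$ and the identity; admitting $\psie$ strengthens the lower bounds.

Throughout, $n,S$ are integers with $1\le n\le S$, we have $B\ge2$, and networks obey these three bounds. Put
\begin{equation}
 \Lambda=(3B)^{S+2},\qquad\text{so that}\qquad
 \Lambda\ge6^{n+2},\quad \log\Lambda\le9S\log B.
 \label{eq:Lambda}
\end{equation}
Let $t_1,\dots,t_k$ and $y_1,\dots,y_k$, where $k\le n$, be the preactivations and values of the nonlinear neurons in order. Denote the outputs by $t_{k+1},t_{k+2},\dots$. Eliminating the linear neurons gives
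\begin{equation}
 t_j=U_j\cdot x+b_j+\sum_{i<j}W_{ji}y_i
 \label{eq:affine}
\end{equation}
with real coefficients. In such sums, $i$ ranges over nonlinear neurons only.

\begin{lemma}[Amplification]
\label{lem:gain}
Let $\theta\in\C^k$ with $|\theta|\le2$. Substituting $y_i=\theta_it_i+e_i$ in \eqref{eq:affine}, with indeterminates $e_i$, gives
\[
 t_j=a_j^\theta\cdot x+b_j^\theta+w_j^\theta\cdot e,
 \qquad |a_j^\theta|_1+|b_j^\theta|+|w_j^\theta|_1\le\Lambda.
\]
The coefficients are real polynomials in $\theta$, of degree at most one in each $\theta_i$. Moreover, if numbers $\tau_j,\eta_i$ satisfy $\tau_j=\sum_{i<j}W_{ji}\eta_i$ for all $j$, and $\delta\ge0$, then
\begin{equation}
 |\eta_i|\le|\tau_i|+\delta\ \text{ for all }i<j
 \quad\Longrightarrow\quad |\tau_j|\le\Lambda\delta.
 \label{eq:propagation}
\end{equation}
\end{lemma}

\begin{proof}
Make the substitution in the original network, one neuron at a time. Suppose the coefficient vectors of the inputs and all earlier neurons have $\ell^1$ norm at most $M\ge1$. If the next affine function has $m$ nonzero coefficients, its norm is at most $mBM$. The norm of the neuron is then at most $2mBM+1\le(3B)^mM$. The numbers $m$ sum to at most $S$, which proves the bound.

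Each coefficient is a sum over directed paths, and a path meets each neuron at most once. This proves the assertion about degrees. For \eqref{eq:propagation}, write $\eta_i=\theta_i\tau_i+e_i$ with $|\theta_i|\le1$ and $|e_i|\le\delta$ for $i<j$, and set the remaining entries of $\theta,e$ to zero. Then $\tau_j=w_j^\theta\cdot e$.
\end{proof}

\begin{lemma}[Reduction to an even network]
\label{lem:freeze}
Let $\Net$ be a network and $K\subset\R^d$ a cube. There are an even network $g$, with the same bounds $n,S,B$, and a measurable set $A\subseteq K$ with $\vol A\ge2^{-n}\vol K$, such that $g$ and $\Net$ have equal values and equal first derivatives at every point of $A$.
\end{lemma}

\begin{proof}
Partition $K$ according to which $\psi$-neurons have nonpositive preactivation, and let $A$ be a part of largest measure. Delete these neurons, and replace $\psi$ by $\psie$ in the others. We have $\psi=\psi'=0$ on $(-\infty,0]$ and $\psi=\psie$ on $(0,\infty)$. The claim follows by induction along the network and the chain rule.
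\end{proof}

We now collect all complex branches of an even network. Put $y_i=s_i-1$ in \eqref{eq:affine}, so that each $t_j$ is affine in $(x,s)$, and define
\[
 X=\{(x,s)\in\C^d\times\C^k:\ s_j^2=1+t_j^2,\ 1\le j\le k\}.
\]
This set is cut out by $k$ equations and has finite fibers over $\C^d$, so it has pure dimension $d$. At a real input $x$, the network computes the point of $X$ over $x$ with all $s_j\ge1$. We call it the \emph{lift} of $x$.

On $X$ we have $(s_j-t_j)(s_j+t_j)=1$, and the larger factor has modulus at least $\max\{1,|t_j|\}$. Every point of $X$ therefore has a \emph{sign vector} $\sigma\in\{\pm1\}^k$ with
\begin{equation}
 |s_j-\sigma_jt_j|\le\frac1{\max\{1,|t_j|\}},\qquad1\le j\le k.
 \label{eq:signs}
\end{equation}
Thus $y_j=\sigma_jt_j+e_j$ with $|e_j|\le2$. Lemma~\ref{lem:gain} gives, for all preactivations and outputs,
\begin{equation}
 |t_j-a_j^\sigma\cdot x|\le2\Lambda,\qquad a_j^\sigma\in\R^d,\quad|a_j^\sigma|_1\le\Lambda.
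 \label{eq:growth}
\end{equation}
In particular, a subset of $X$ is bounded whenever $x$ is bounded on it.

On $X^\circ=\{(x,s)\in X:s_1\cdots s_k\ne0\}$, the implicit function theorem makes $x$ a local coordinate system, and
\begin{equation}
 \nabla t_j=a_j^\theta,\qquad\theta_i=t_i/s_i.
 \label{eq:gradient}
\end{equation}
Here the polynomial $a_j^\theta$ is evaluated without any restriction on $|\theta|$.

\subsection{Square approximation with a rescaled input}

The following construction is the chain of \cite{HZ} with two changes. Shifting the input makes one of the two branches in that construction unnecessary. Shrinking the input gives a small factor that is squared at every iteration but has to be restored only once.

\begin{proposition}[Upper bounds]
\label{prop:upper}
If $n\ge d$ and $S\ge10n$, then
\[
 \Err(\sq_d;n,S,B)\le B^{-S2^{n/d}/(80d)}.
\]
The same bound with $d=2$ holds for the targets $uv$ and $u^2+v^2$.
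\end{proposition}

\begin{proof}
Let $k=\lfloor n/d\rfloor\ge1$, $m=\lfloor S/(2d)\rfloor\ge5$, and $h=(2B^{-m})^{1/2}$. For a scalar $x\in[-1,1]$, define
\[
 y_0=h(x+1),\qquad y_j=\psi(y_{j-1}),\qquad
 Q(x)=B^m\sum_{j=1}^ky_j-2x-1.
\]
All $y_j$ are nonnegative. By \eqref{eq:generator}, we have $y_0^2=2\sum_{j=1}^ky_j+y_k^2$ and $y_k\le2h^{2^k}$. Hence
\begin{equation}
 0\le x^2-Q(x)=h^{-2}y_k^2\le4(2B^{-m})^{2^k-1}\le\tfrac12B^{-(m-4)(2^k-1)}.
 \label{eq:module-error}
\end{equation}
The $k$ nonlinear neurons use $k+1$ coefficients. One linear neuron computes $B\sum_{j=1}^ky_j$ with $k$ coefficients, and $m-2$ further linear neurons each multiply by $B$. The output uses three coefficients. The size is $2k+m+2$, and every coefficient is bounded by $B$.

Thus $d$ copies have size at most $4n+S/2\le S$. Since $m-4\ge m/5\ge S/(20d)$ and $2^k-1\ge2^{n/d}/4$, estimate \eqref{eq:module-error} proves the first claim. For the other targets, use $Q((u+v)/2)-Q((u-v)/2)$ and $Q(u)+Q(v)$. These need at most two additional coefficients, so their size is at most $4n+S/2+2\le S$.
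\end{proof}

\begin{remark}[No additional depth is needed]
\label{rem:same-depth}
The running sums in the architecture of \cite{HZ} can perform the amplification. Set $p_0=0$ and
\[
 y_1=\psi\bigl(2^{1-n}(x+1)\bigr),\qquad y_{j+1}=\psi(2y_j),\qquad p_j=4p_{j-1}+2y_j.
\]
For $|x|\le1$, induction gives $p_j+y_j^2=4^{j-n}(x+1)^2$ and $2y_j\le4^{(2-n)2^{j-1}}$. The output $p_n-2x-1$ therefore approximates $x^2$ with error at most $4^{-(n-2)2^n-1}$. This network has depth $2n-1$, width one, size $3n+2$, and weights bounded by four. For $n=6$ its error is below $2\times10^{-155}$. The error reported in \cite[Table~3.1]{HZ}, at the same depth and weight bound, is about $9\times10^{-44}$.
\end{remark}

\section{A degree bound for approximation and the direct-sum theorem}
\label{sec:degree}

If $d$ holomorphic functions of $d$ variables vanish to order $N$ at an isolated common zero, that zero has multiplicity at least $N^d$. We prove an analogue in which vanishing to order $N$ is replaced by being of size $e^{-N}$ on a real set of positive measure. The direct-sum theorem follows by applying it to the error of a network.

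\subsection{Small values force a large degree}

We use three classical facts.

\emph{B\'ezout's inequality.} A system of $N$ polynomial equations in $\C^N$, of degrees at most $D_1,\dots,D_N\ge1$, has at most $D_1\cdots D_N$ isolated solutions \cite[Chapter~12]{Fulton}.

\emph{The maximum principle.} A holomorphic function whose modulus attains a maximum on an irreducible analytic set is constant on that set. A compact analytic set in $\C^N$ is finite. See \cite{Chirka}.

\emph{Polynomial growth.} Let $A\subseteq[-1,1]^d$ be measurable with $\vol A\ge\mu2^d>0$. The inequality of Brudnyi and Ganzburg~\cite{BG} gives $\sup_{[-1,1]^d}|p|\le(4d/\mu)^D\sup_A|p|$ for real polynomials of total degree at most $D$. It extends to complex polynomials by taking real parts after multiplication by a unimodular constant. For $R\ge1$, Bernstein's growth inequality \cite[Chapter~4]{DL} bounds a univariate polynomial of degree at most $\ell$ on $|z|\le R$ by $(3R)^\ell$ times its maximum modulus on $[-1,1]$. Consequently, if $p$ has degree at most $\ell$ in each variable, then
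\begin{equation}
 \sup_{x\in\C^d,\ |x|\le R}|p(x)|\le(12dR/\mu)^{d\ell}\sup_A|p|.
 \label{eq:remez}
\end{equation}

\begin{theorem}[Degree bound for approximation]
\label{thm:degree}
Let $Y\subseteq\C^N$ be an algebraic set of pure dimension $d$, and let $\pi,F:Y\to\C^d$ be polynomial maps. Suppose that, for some $\Delta,R\ge1$ and $\varepsilon,\mu>0$, the following conditions hold.
\begin{enumerate}
\item[(i)] For almost every $c\in\C^d$, the fiber $F^{-1}(c)$ has at most $\Delta$ points.
\item[(ii)] $Z$ is a union of connected components of $\{z\in Y:|F(z)|<2\}$, it is bounded, and $|\pi|\le R$ on $Z$.
\item[(iii)] The set $\pi(\{z\in Z:|F(z)|\le\varepsilon\})$ contains a measurable set $A\subseteq[-1,1]^d$ with $\vol A\ge\mu2^d$.
\end{enumerate}
Then
\[
 \varepsilon\ge(12dR/\mu)^{-d\Delta^{1/d}}.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon<1$. The singular locus of $Y$ has dimension less than $d$, so its image under $F$ is a null set. By Sard's theorem and (i), there are arbitrarily small $c$ whose fiber consists of at most $\Delta$ smooth points of $Y$, near each of which $F$ is a coordinate system. Fix such a $c$ with $|c|<1-\varepsilon$.

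Let $\ell=\lfloor\Delta^{1/d}\rfloor$. Since $(\ell+1)^d>\Delta$, some nonzero polynomial $p$ of degree at most $\ell$ in each variable vanishes on $\pi(F^{-1}(c))$. Put $M=\sup_{|x|\le R}|p(x)|>0$ and $Z'=\{z\in Z:|F(z)-c|<1\}$. We claim that
\begin{equation}
 |p(\pi(z))|\le M|F(z)-c|,\qquad z\in Z'.
 \label{eq:schwarz}
\end{equation}

Since $Y$ is locally connected, $Z$ is open and closed in $\{|F|<2\}$. Hence $Z'$ is open in $Y$, its closure is a compact subset of $Z$, and $|F-c|=1$ on $\overline{Z'}\setminus Z'$. Fix $w\in\C^d$ with $|w|=1$, and let
\[
 \Gamma=\{z\in Z':F(z)-c\in\C w\},\qquad F-c=\lambda w\quad\text{on }\overline\Gamma.
\]
The set $\Gamma$ is cut out of $Z'$ by $d-1$ equations, so all its irreducible components have positive dimension. Near a zero of $\lambda$, it is a smooth curve with coordinate $\lambda$, and $p\circ\pi$ vanishes at that zero. Thus $H=(p\circ\pi)/\lambda$ is holomorphic on $\Gamma$ and continuous on $\overline\Gamma$. On $\overline\Gamma\setminus\Gamma$ we have $|\lambda|=1$ and $|H|\le M$.

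Suppose the maximum of $|H|$ on $\overline\Gamma$ exceeded $M$. Then $H$ would equal a constant of modulus greater than $M$ on an irreducible component of $\Gamma$. This component could not accumulate on $\overline\Gamma\setminus\Gamma$, so it would be a compact analytic set of positive dimension, which is impossible. Hence $|H|\le M$. The sets $\Gamma$ cover $Z'$ as $w$ varies, and \eqref{eq:schwarz} follows.

By (iii) and \eqref{eq:schwarz}, we have $\sup_A|p|\le M(\varepsilon+|c|)$. Now \eqref{eq:remez} gives
\[
 1\le(12dR/\mu)^{d\ell}(\varepsilon+|c|).
\]
Letting $c\to0$ completes the proof.
\end{proof}

\subsection{Simultaneous squares and general polynomials}

By \eqref{eq:growth}, every branch of a network grows at most linearly. If the target grows faster in every complex direction, condition (ii) is automatic.

\begin{theorem}[Direct sum]
\label{thm:direct-sum}
Let $P:\C^d\to\C^d$ be a polynomial map with real coefficients such that $|P(x)|\ge c_0|x|^2$ for some $c_0>0$ and all sufficiently large $x\in\C^d$. Then there is a constant $C_P$, depending only on $P$, such that
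\begin{equation}
 \Err(P;n,S,B)\ge B^{-C_PS2^{n/d}}.
 \label{eq:general-lower}
\end{equation}
For $P=\sq_d$, $n\ge d$, and $S\ge10n$, we have the two-sided bound
\[
 B^{-36dS2^{n/d}}\le\Err(\sq_d;n,S,B)\le B^{-S2^{n/d}/(80d)}.
\]
\end{theorem}

\begin{proof}
Let $\Net$ have error at most $\varepsilon>0$. Take $g$ and $A$ from Lemma~\ref{lem:freeze} with $K=[-1,1]^d$, and let $X$ be the algebraic set of $g$. We apply Theorem~\ref{thm:degree} with
\[
 Y=X,\qquad\pi(x,s)=x,\qquad F=P-g,\qquad Z=\{|F|<2\}.
\]
By \eqref{eq:growth}, we have $|g|\le\Lambda|x|+2\Lambda$ on $X$. Hence every fiber of $F$ is a bounded algebraic set and is finite. B\'ezout's inequality gives (i) with $\Delta=2^n(\deg P)^d$. The same growth estimate gives (ii) with $R=C'_P\Lambda$ for some $C'_P\ge1$. The lifts of the points of $A$ give (iii) with $\mu=2^{-n}$. Therefore
\[
 \varepsilon\ge\bigl(12dC'_P2^n\Lambda\bigr)^{-d(\deg P)2^{n/d}},
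\]
and \eqref{eq:general-lower} follows from \eqref{eq:Lambda}.

For $P=\sq_d$, points of $Z$ satisfy $|x|^2\le\Lambda|x|+2\Lambda+2$, so we may take $C'_P=2$. If $n\ge d$, then $24d2^n\le\Lambda$. Thus $\varepsilon\ge\Lambda^{-4d2^{n/d}}\ge B^{-36dS2^{n/d}}$. The upper bound is Proposition~\ref{prop:upper}.
\end{proof}

\begin{corollary}[The doubly exponential barrier]
\label{cor:barrier}
For every non-affine real polynomial $P$ on $\R^d$, there is a constant $C_P$ such that $\Err(P;n,S,B)\ge B^{-C_PS2^n}$. In particular, consider networks of depth $L$ and width at most four whose nonlinear and linear layers alternate, as in \cite{HZ}. If their coefficients are bounded by $B$, their error for $P$ is at least $B^{-C'_PL^24^L}$, whatever skip connections they use.
\end{corollary}

\begin{proof}
Choose $w\in[-1,1]^d$ such that $\tau\mapsto P(\tau w)$ has degree at least two. Computing $\tau w$ with linear neurons adds at most $d$ to the size. Now apply \eqref{eq:general-lower} in dimension one. A network as in the second claim has at most $2L+2$ nonlinear neurons and size at most $(4L+1)(4L+d+1)$.
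\end{proof}

\begin{remark}[The local remainder is extremal]
\label{rem:contact}
The square module of \cite{HZ} is an even network with $n$ nonlinear neurons, and its error vanishes to order $2^{n+1}$ at the origin. This order is exactly the maximum, even without bounds on weights or size.

Indeed, suppose $x^2-\Net(x)=O(x^m)$ as $x\downarrow0$. As in Lemma~\ref{lem:freeze}, the network agrees with an even network $g$ along a positive sequence tending to zero. Multiply $x^2-g$ over all $2^k$ branches. Eliminating $s_k,\dots,s_1$ in turn shows that the product is a polynomial in $x$, and \eqref{eq:growth} shows that it is monic of degree $2^{k+1}$. It is $O(x^m)$ along the sequence, so $m\le2^{k+1}\le2^{n+1}$.
\end{remark}

\section{The cost of multiplication}
\label{sec:product}

Throughout this section,
\[
 x=(u,v),\qquad q(x)=uv\quad\text{or}\quad q(x)=u^2+v^2,\qquad \partial=\partial_u+\partial_v.
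\]
The error $E=q-g$ of a scalar even network $g$ is one small function, and Theorem~\ref{thm:degree} needs two. We take $\partial E$ as the second. The difficulty is condition (ii). By \eqref{eq:gradient}, the derivative $\partial g$ may be large where a preactivation is close to $\pm\mathrm i$, and there it could cancel $\partial q$. We show that this cancellation cannot persist along a long path.

\subsection{Paths on which the error stays bounded}

The idea is to find a radius at which every preactivation is either very large or almost real. In both cases it is far from $\pm\mathrm i$.

\begin{lemma}[Growth of the derivative]
\label{lem:path}
Let $R=\Lambda^{7n+8}$. Let $\gamma$ be a continuous path in $X$ from a point with $|x|\le1$ to a point with $|x|=R$, and suppose $|E|\le2$ on $\gamma$. Then $\gamma$ contains a point of $X^\circ$ at which $|\partial E|>2$.
\end{lemma}

\begin{proof}
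For $\Lambda^2\le r<R$, let $z_r$ be the last point of $\gamma$ with $|x|=r$, and let $\gamma_r$ be the part of the path from $z_r$ onward. Then $|x|\ge r$ on $\gamma_r$.

\medskip
\emph{1. The direction of the path.}
On $\gamma_{\Lambda^2}$, estimate \eqref{eq:growth} gives $|q|\le\Lambda|x|+2\Lambda+2\le2\Lambda|x|$. Factor $q$ as $u\cdot v$ or $(u-\mathrm iv)(u+\mathrm iv)$. The larger factor has modulus at least $|x|>2\Lambda$, so the smaller has modulus at most $2\Lambda$. By continuity, the same factor is smaller on all of $\gamma_{\Lambda^2}$. After exchanging $u$ and $v$ if necessary, it is $u-\omega v$, where $\omega=0$ for the product and $\omega=\pm\mathrm i$ for the sum of squares. With $\xi=(\omega,1)$, we obtain
\begin{equation}
 |x-v\xi|\le2\Lambda,\qquad|x|/2\le|v|\le|x|\qquad\text{on }\gamma_{\Lambda^2}.
 \label{eq:direction}
\end{equation}

We claim that every $a\in\R^2$ with $|a|_1\le\Lambda$ satisfies
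\begin{equation}
 |\im(a\cdot x)|\le2|a\cdot\xi|\,|x|+3\Lambda^3/|x|\qquad\text{on }\gamma_{\Lambda^2}.
 \label{eq:almost-real}
\end{equation}
If $\omega=\pm\mathrm i$, this follows from $|a|_1\le2|a\cdot\xi|$. If $\omega=0$, then $|v|=|x|$ and $|u|\le2\Lambda$. At each point, \eqref{eq:growth} applied to the output provides real numbers $c_1,c_2$ with $|c_1|\le\Lambda$ and
\[
 |uv-c_1u-c_2v|\le2\Lambda+2.
\]
Thus $|\im u|\le|u-c_2|\le3\Lambda^2/|x|$, which proves \eqref{eq:almost-real}.

\medskip
\emph{2. The slopes of the preactivations.}
By \eqref{eq:growth} and \eqref{eq:direction}, a point of $\gamma_r$ with sign vector $\sigma'$ satisfies
\[
 |t_j/v-a_j^{\sigma'}\cdot\xi|\le(2\Lambda+2\Lambda^2)/|v|\le6\Lambda^2/r.
\]
The values of $t_j/v$ on $\gamma_r$ therefore form a connected subset of a union of at most $2^n$ discs of radius $6\Lambda^2/r$. Projecting onto real lines shows that its diameter is at most the sum of the diameters of these discs.

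From now on, $\sigma$ is a sign vector of the endpoint of $\gamma$. Write $a_j=a_j^\sigma$ and $\kappa_j=a_j\cdot\xi$. Since $6(2^{n+1}+1)\le\Lambda$, comparison with the endpoint gives
\begin{equation}
 |t_j/v-\kappa_j|\le\Lambda^3/r\qquad\text{on }\gamma_r,\quad1\le j\le k.
 \label{eq:slopes}
\end{equation}
The numbers $\kappa_j$ do not depend on $r$.

\medskip
\emph{3. Choosing the radius.}
Consider the $n+1$ radii $r=\Lambda^7,\Lambda^{14},\dots,\Lambda^{7(n+1)}$. For each $j$, at most one of them satisfies $\Lambda^{-3}<|\kappa_j|r<\Lambda^4$. Since $k\le n$, we can fix a radius for which every $j\le k$ is either
\[
 \text{\emph{large}, with }|\kappa_j|r\ge\Lambda^4,
 \qquad\text{or \emph{small}, with }|\kappa_j|r\le\Lambda^{-3}.
\]
If $j$ is large, \eqref{eq:direction} and \eqref{eq:slopes} give $|t_j|\ge(\Lambda^4-\Lambda^3)/2\ge\Lambda^3$ on all of $\gamma_r$. By \eqref{eq:signs}, the continuous function $|s_j-\sigma_jt_j|$ is then at each point either at most $\Lambda^{-3}$ or at least $\Lambda^3$. The first alternative holds at the endpoint, and hence throughout. In particular,
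\begin{equation}
 |s_j-\sigma_jt_j|\le\Lambda^{-3},\qquad|s_j|\ge|t_j|/2>0\qquad\text{at }z_r\text{, for large }j.
 \label{eq:large}
\end{equation}

\medskip
\emph{4. The remaining preactivations are almost real.}
At $z_r$, define
\[
 \tau_j=\im(t_j-a_j\cdot x),\qquad\eta_j=\im(s_j-\sigma_ja_j\cdot x).
\]
The definition of $a_j^\sigma$ gives $a_j=U_j+\sum_{i<j}W_{ji}\sigma_ia_i$. Since the coefficients in \eqref{eq:affine} are real, it follows that $\tau_j=\sum_{i<j}W_{ji}\eta_i$. We prove by induction that
\begin{equation}
 |\eta_j|\le|\tau_j|+\Lambda^{-2},\qquad1\le j\le k.
 \label{eq:induction}
\end{equation}
For large $j$, this follows from \eqref{eq:large}. Let $j$ be small. The induction hypothesis and \eqref{eq:propagation} give $|\tau_j|\le\Lambda^{-1}$. Since $|x|=r\ge\Lambda^7$, estimate \eqref{eq:almost-real} gives
\[
 |\im(a_j\cdot x)|\le2\Lambda^{-3}+3\Lambda^{-4}\le3\Lambda^{-3}.
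\]
Hence $|\im t_j|<1/2$. On the strip $|\im t|<1/2$ we have $\operatorname{Re}(1+t^2)>|t|^2+1/2$. There $1+t^2$ has a holomorphic square root, which is real on the real axis and whose derivative has modulus at most one. As $s_j$ is this root or its negative,
\begin{equation}
 |\im s_j|\le|\im t_j|,\qquad|s_j|>|t_j|\qquad\text{at }z_r\text{, for small }j.
 \label{eq:small}
\end{equation}
It follows that $|\eta_j|\le|\tau_j|+6\Lambda^{-3}$, which proves \eqref{eq:induction}.

By \eqref{eq:large} and \eqref{eq:small}, the point $z_r$ lies in $X^\circ$ and $|t_j/s_j|\le2$ there for every $j\le k$. Equation \eqref{eq:gradient} and Lemma~\ref{lem:gain} give $|\partial g(z_r)|\le\Lambda$. On the other hand, \eqref{eq:direction} gives
\[
 |\partial q|\ge|u+v|\ge|1+\omega|\,|v|-2\Lambda\ge r/2-2\Lambda.
\]
Thus $|\partial E(z_r)|\ge r/2-3\Lambda>2$.
\end{proof}

\subsection{Optimality of the two-square construction}

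\begin{theorem}[A product costs two squares]
\label{thm:product}
There is an absolute constant $C$ such that, for $q=uv$ and for $q=u^2+v^2$,
\[
 \Err(q;n,S,B)\ge B^{-Cn^{3/2}S2^{n/2}}.
\]
If $n\ge2$ and $S\ge10n$, then also $\Err(q;n,S,B)\le B^{-S2^{n/2}/160}$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, let $\Net$ have error at most $\varepsilon$, where we may assume $0<\varepsilon\le1$.

\medskip
\emph{1. The derivative of the error is small.}
The derivatives of $\psi$ and $\psie$ are bounded by one and are $1$-Lipschitz. By the chain rule and Lemma~\ref{lem:gain}, the preactivations of $\Net$ satisfy $|\partial t_j|\le\Lambda$ on $\R^2$. For $h>0$, let $\tau_j$ and $\eta_j$ be the increments of $\partial t_j$ and $\partial y_j$ from $x$ to $x+(h,h)$. Then $\tau_j=\sum_{i<j}W_{ji}\eta_i$. Since $t_j$ changes by at most $\Lambda h$, we also have $|\eta_j|\le|\tau_j|+\Lambda^2h$. By \eqref{eq:propagation}, the increment of $\partial\Net$ has modulus at most $\Lambda^3h$. That of $\partial q$ is at most $4h$.

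For $x\in[-1,0]^2$, comparison with the difference quotient at $h=\sqrt\varepsilon$ gives
\[
 |\partial(q-\Net)(x)|\le\frac{2\varepsilon}h+\frac{(\Lambda^3+4)h}2\le\Lambda^3\sqrt\varepsilon.
\]
Apply Lemma~\ref{lem:freeze} with $K=[-1,0]^2$. We obtain an even network $g$ and a set $A$ with $\vol A\ge2^{-n}$, such that $E=q-g$ satisfies
\begin{equation}
 \max\{|E|,|\partial E|\}\le\Lambda^3\sqrt\varepsilon\qquad\text{at the lift of each }x\in A.
 \label{eq:two-small}
\end{equation}

\medskip
\emph{2. Counting solutions.}
Let $G\subset X\times\C$ be the graph of the rational function $\partial E$ over $X^\circ$, and let $Y$ be its closure. Since $G$ is constructible of pure dimension two, $Y$ is algebraic of pure dimension two and $Y\setminus G$ has dimension at most one. Over $X^\circ$, the sets $Y$ and $G$ coincide by continuity. For $(x,s,\zeta)\in Y$, put
\[
 \pi(x,s,\zeta)=x,\qquad F(x,s,\zeta)=(E(x,s),\zeta).
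\]
For almost every $c\in\C^2$, the fiber $F^{-1}(c)$ lies in $G$ and, by Sard's theorem, is discrete. Its points then correspond to distinct isolated solutions in $\C^{2+k}$ of
\[
 s_j^2=1+t_j^2\quad(1\le j\le k),\qquad E=c_1,\qquad s_1\cdots s_k(\partial E-c_2)=0.
\]
By \eqref{eq:gradient} and Lemma~\ref{lem:gain}, $\partial g$ is a polynomial in the quotients $t_j/s_j$ of degree at most one in each. The last equation is therefore polynomial in $(x,s)$, of degree at most $k+1$. B\'ezout's inequality gives condition (i) of Theorem~\ref{thm:degree} with
\[
 \Delta=(n+1)2^{n+1}.
\]

\medskip
\emph{3. Applying the degree bound.}
Let $Z$ be the union of the components of $\{|F|<2\}\subseteq Y$ that meet $\{|x|\le1\}$. These components are semialgebraic and hence path connected. If one of them reached $|x|=R=\Lambda^{7n+8}$, we could project a path in it to $X$. Along the projected path we would have $|E|<2$, and $|\partial E|<2$ at every point of $X^\circ$. This contradicts Lemma~\ref{lem:path}. Thus $|x|<R$ on $Z$, and $Z$ is bounded. This is condition (ii).

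By \eqref{eq:two-small}, condition (iii) holds with $\mu=2^{-n-2}$ and with $\Lambda^3\sqrt\varepsilon$ in place of $\varepsilon$. Since $24\cdot2^{n+2}\le\Lambda$, Theorem~\ref{thm:degree} yields
\[
 \Lambda^3\sqrt\varepsilon\ge\Lambda^{-2(7n+9)\sqrt\Delta}.
\]
Therefore $\log(1/\varepsilon)\le\bigl(6+4(7n+9)\sqrt\Delta\bigr)\log\Lambda$, and \eqref{eq:Lambda} completes the proof.
\end{proof}

\begin{corollary}[Optimal neuron counts]
\label{cor:counts}
Fix $B\ge2$ and an integer $K\ge10$. Let $n_f(\varepsilon)$ be the least $n$ with $\Err(f;n,Kn,B)\le\varepsilon$, and put $T=\log_2\log(1/\varepsilon)$. For fixed $d$, as $\varepsilon\downarrow0$,
\[
 n_{\sq_d}(\varepsilon)=d(T-\log_2T)+O(1),\qquad n_{uv}(\varepsilon)=2T-\Theta(\log T).
\]
The second formula also holds for $u^2+v^2$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:direct-sum}, the iterated logarithm $\log_2\log(1/\Err)$ for $\sq_d$ equals $n/d+\log_2n+O(1)$. By Theorem~\ref{thm:product}, for the other two targets it lies between $n/2+\log_2n-O(1)$ and $n/2+\frac52\log_2n+O(1)$. Solving for $n$ gives both formulas.
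\end{proof}

\begin{remark}[Scope of the lower bounds]
The lower bounds $(d-o(1))T$ and $(2-o(1))T$ remain valid whenever $S\log B=(\log(1/\varepsilon))^{o(1)}$. They therefore allow dense skip connections and weights that grow exponentially with the number of neurons. The polynomial networks of \cite{HZ} approximate every monomial up to a given degree, including all $d$ squares. By Theorem~\ref{thm:direct-sum}, any construction with this property has base at most $2^{1/d}$ per nonlinear neuron.

For a single polynomial, the exact leading constant is not determined in general. A quadratic whose Hessian has rank $r\ge2$ restricts on a suitable plane to a nonzero multiple of $uv$ or $u^2+v^2$, plus an affine function. It is also a linear combination of $r$ squares of linear forms, plus an affine function. Its constant thus lies between $2$ and $r$. We do not prove that it equals $r$ for $r\ge3$: estimate \eqref{eq:almost-real} uses the fact that only one coordinate is transverse to the path.
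\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The doubly exponential rate of Huang and Zhang can be improved, and for squares the extent of the improvement is now known. Rescaling the input multiplies the number of correct digits by a factor of order $S\log B$. No choice of architecture gains more than a further constant factor, and $d$ squares divide the available neurons among them.

Multiplication obeys the law for two squares, up to a factor $n^{3/2}$ in the number of digits. Both lower bounds come from comparing a small error with the B\'ezout number of a system on the complex branches of the network. For the product, the reality of the weights keeps the relevant part of that system bounded.

It remains to remove the factor $n^{3/2}$, to decide whether a quadratic form of rank $r$ always costs $r$ squares, and to find the leading constant for targets of higher degree, beginning with $x^3$.

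\section*{Declaration of AI use}

The arguments and text of this paper were produced by an AI system (Claude). The proofs have not been refereed or formally verified.

\end{document}
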